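# How much non-uniformity do two moments need? Thresholds for cryo-EM of Gaussian random molecules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of moments reconstructs a molecule from low-order statistics of its cryo-EM images. Sharon, Kileel, Khoo, Landa and Singer showed that two moments can suffice when the rotations are non-uniform. We determine how far this gain extends as the resolution grows. Our model is a Gaussian random molecule with flat spectrum, band limit $L$ and order $L$ shells, observed in $n$ images with per-pixel signal-to-noise ratio $\sigma^{-2}$. Suppose that $\sigma^4\gg L$ and $\log\sigma=o(L)$. Then every estimator based on the first two empirical moments needs $n\gtrsim\sigma^4L^2/(\chi^2\log L)$ images, where $\chi$ is the $L^2$ distance of the rotation density from uniform. For $\chi\le1/2$ we construct densities that attain this bound up to the logarithm. The condition on the noise is sharp. If $\sigma^4\le cL$ and $n\ge L^3\log^3L$, the empirical second moment determines the molecule to any fixed accuracy, up to rotation, reflection and sign, even for exactly uniform rotations. Our estimators use exhaustive search.

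## 1. Introduction

Single-particle cryo-electron microscopy (cryo-EM) records many noisy projections $I_1,\dots,I_n$ of a molecule, each in an unknown orientation. The method of moments avoids estimating these orientations. Its second-order version keeps only

$$\widetilde m_1=\frac1n\sum_{j=1}^n I_j,\qquad \widetilde m_2=\frac1n\sum_{j=1}^n I_j\otimes I_j. \tag{1}$$

We call any function of (1) a *two-moment estimator*.

Kam [8] found that, for uniform rotations, the limits of (1) leave one orthogonal matrix undetermined in each spherical harmonic degree. Sharon, Kileel, Khoo, Landa and Singer [14] showed that non-uniformity can remove this ambiguity. They gave an inversion algorithm for known, totally non-uniform distributions, and numerical Jacobian tests for other cases. At a fixed resolution, this lowers the number of images from order $\sigma^6$ to order $\sigma^4$. Their experiments improve with stronger non-uniformity, while their condition numbers grow quickly with the band limit.

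The $\sigma^4$ rate was first proved for one-dimensional multi-reference alignment [1], and the general link between moments and sample size is developed in [4]. Later uniqueness theorems cover two moments of two cryo-EM datasets [9], two non-uniform moments without projection [5], and three uniform moments with projection [3]. The sample sizes in these works are stated for a fixed signal space. Growing dimension has been studied for multi-reference alignment [6, 12], and the experiments in [7] find that two moments give limited resolution in cryo-EM. We know of no earlier bound that relates resolution, noise and non-uniformity for all two-moment estimators.

A count suggests the answer. At band limit $L$ there are about $L^3$ distinguishable rotations. Their histogram in a sample of size $n$ has chi-square distance about $\chi^2+L^3/n$ from uniform. The statistics (1) depend on the sampled rotations, so both terms should be usable. We prove that both are, and that a two-moment estimator needs one of them to be large enough.

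### 1.1. Our contribution

We work in the Gaussian model of Section 2.1 and prove three results.

1. **A lower bound for every square-integrable density** (Theorem 4). Suppose $\sigma^4\gg L$ and $\log\sigma=o(L)$. If $n\chi^2\ll\sigma^4L^2/\log L$, no two-moment estimator asymptotically beats the zero volume, even when the density is known.
2. **Recovery without non-uniformity** (Theorem 6). If $\sigma^4\le cL$ and $n\ge L^3\log^3L$, then $\widetilde m_2$ gives any fixed accuracy, with $c$ depending on that accuracy. This holds for every unknown in-plane uniform density bounded above and below, including the uniform one.
3. **Nearly optimal densities** (Theorem 7). For $0<\epsilon\le1/2$, there are densities within $\epsilon$ of uniform for which order $(\sigma^4L^2+L^3)/\epsilon^2$ images suffice.

Thus, for bounded $\chi$, the $\sigma^4$ rate carries a factor of nearly $L^2$, the number of pixels. The lower bound exceeds $\sigma^6$ throughout the range $\sqrt L\ll\sigma^2\ll L^2/\log L$. For uniform rotations and $n\ge L^3\log^3L$, two moments have a threshold at signal-to-noise ratio of order $L^{-1/2}$, and collecting more images does not move it.

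### 1.2. Organization

Section 2 sets up the model and states the auxiliary results. Section 3 proves the three theorems. The auxiliary results are proved in the appendices.

## 2. Method of moments

Fix $\alpha,\Lambda\ge1$. Constants in $\lesssim$ depend only on these two numbers, and $o(1)$ refers to $L\to\infty$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the trace norm. The measures $dx$ on $S^2$ and $dR$ on $\mathrm{SO}(3)$ are uniform probability measures. The norms $\|\cdot\|_p$ on $\mathrm{SO}(3)$ use the rescaled measure $d\lambda=L^3dR$. The angle of a rotation $Q$ is $\angle Q$.

### 2.1. Image formation model and the reconstruction problem

The molecule has $S$ radial shells and band limit $L\ge2$. Set
$$d=(L+1)^2,\qquad M=2L+1,\qquad D=SM.$$
Let $e(x)=d^{-1/2}(Y_{\ell m}(x))_{\ell\le L,\,|m|\le\ell}$, where the $Y_{\ell m}$ are real orthonormal spherical harmonics. This is a unit vector, and we write $\langle e(x),e(x')\rangle=k(x\cdot x')$. A molecule is a function
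$$f(x)=Ae(x)\in\mathbb R^S,\qquad A\in\mathbb R^{S\times d},\qquad \|f\|^2=\frac1S\int|f|^2dx=\frac{|A|^2}{Sd}.$$
This is the expansion of [14] with a common radial basis in all degrees. It is made real by adding the real and imaginary parts of the Fourier volume. **The true molecule has independent $N(0,1)$ coefficients.**

Put $x_\varphi=(\cos\varphi,\sin\varphi,0)$ and $\varphi_i=2\pi i/M$. The images are noisy central slices,
$$I_j=\big[f(R_jx_{\varphi_i})\big]_{i=1}^M+\sigma\,\Xi_j\in\mathbb R^{S\times M}.$$
The rotations $R_j$ have density $\rho$, and the $\Xi_j$ are standard Gaussian. All these variables are independent of each other and of $A$. Each clean pixel has variance one. Define
$$\chi^2=\int(\rho-1)^2dR,\qquad \operatorname{dist}(g,f)=\min_{s=\pm1,\ Q\in\mathrm O(3)}\|g-s\,f\circ Q\|.$$
The zero estimator has $\mathbb E\operatorname{dist}^2=1$.

A density is *in-plane uniform* if it is invariant under right multiplication by rotations about the third axis. It is *admissible* if, in addition, $\Lambda^{-1}\le\rho\le\Lambda$.

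### 2.2. Representation of the slices

Define
$$E(R)=M^{-1/2}\big[e(Rx_{\varphi_i})\big]_{i=1}^M,\qquad y_f(R)=S^{-1/2}AE(R),\qquad u_f=y_f\otimes y_f.$$
The clean image is $\sqrt D\,y_f(R)$. We have $|E(R)|=1$, and Bernstein's inequality gives $|E(R)-E(R')|\le L\,\angle(R^{-1}R')$. Quadrature at the $\varphi_i$ is exact in degree $2L$, so
$$\langle E(R),E(RQ)\rangle=\psi_L(Q):=\frac1{2\pi}\int_0^{2\pi} k(x_\varphi\cdot Qx_\varphi)\,d\varphi.$$

We also use filtered slices. For an integer $K\ge1$, let $\nu_K$ be the law of a rotation by $K/L$ about a uniformly random horizontal axis. Set
$$E^K(R)=E(R)-\int E(RQ)\,d\nu_K(Q),$$
and define $y_f^K$ and $u_f^K$ from $E^K$ as above.

**Lemma 1.** *Let $\Gamma=\int E\otimes E\,dR$, an operator on $\mathbb R^d\otimes\mathbb R^M$.*

*(i) In the Fourier basis of the second factor, $\Gamma$ is block diagonal. Each block $\Gamma_q$, $|q|\le L$, is scalar on every harmonic degree. Moreover,*
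$$\|\Gamma\|_{\rm op}\le\frac1d,\qquad \|E(R)\|_{\rm op}^2=\max_q\operatorname{tr}\Gamma_q\lesssim\frac1L,\qquad |\Gamma|^2=\int\psi_L^2\,dR\lesssim\frac{\log L}{L^3}.$$

*(ii) For every $H$, $\ \|\langle H,E^K(\cdot)\rangle\|_2^2\le2K|H|^2$.*

*(iii) We have $|k(x\cdot x')|\lesssim(1+L|x-x'|)^{-1}$ and $|\psi_L(Q)|\lesssim\log(2+t)/(1+t)$, where $t=L\angle Q$.*

*(iv) Locally uniformly in $t\ge0$ and $\xi,\xi'\in\mathbb R^3\cong\mathfrak{so}(3)$,*
$$k(\cos(t/L))\to \frac{2J_1(t)}t,\qquad \psi_L(e^{-\xi/L}e^{\xi'/L})\to\psi(\xi-\xi').$$
*Here $\psi(\xi)=\int e^{i\xi\cdot p}d\mu(p)$, and $\mu$ is the probability measure on the unit ball with density $\pi^{-2}(p_1^2+p_2^2)^{-1/2}$.*

In-plane rotations act orthogonally on images, by trigonometric interpolation. They therefore act on $D\times D$ matrices by conjugation. Let $\Pi$ be the orthogonal projection onto the complement of the invariant matrices. Then
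$$\Pi\,\mathrm{Id}=0,\qquad \int\Pi u_f\,\rho\,dR=0\quad\text{for in-plane uniform }\rho. \tag{2}$$
Our estimators use only $\Pi\widetilde m_2$, the part that is discarded when the covariance is averaged over in-plane rotations, as in [20].

### 2.3. Regular molecules and their fourth moment

In this subsection $L/\log L\le S\le L$. Call $f$ *regular* if the following hold for all arguments.

- **(R1)** $|S^{-1}\langle f(x),f(x')\rangle-k(x\cdot x')|\le L^{-1/4}$.
- **(R2)** $|\langle y_f(R),y_f(RQ)\rangle-\psi_L(Q)|\le L^{-1}\log^2L$.
- **(R3)** $\|y_f(R)\|_{\rm op}\le L^{-1/2}\log L$, and $\|\int u_f\,dR\|_{\rm op}\le L^{-3/2}$.
- **(R4)** $\|\langle H,y_f^K(\cdot)\rangle\|_3\le\sqrt L\log L\,\|H\|_{\rm op}$ for $H\in\mathbb R^{S\times M}$ and $K\le\log L$.

**Lemma 2.** *A Gaussian molecule is regular with probability $1-o(1)$.*

For regular $f$, (R2) and Lemma 1(iii) give $|y_f|=1+o(1)$ and, for every $R_0$ and $r\ge0$,
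$$\int_{\angle Q\ge r/L}\langle y_f(R_0),y_f(R_0Q)\rangle^4\,d\lambda(Q)\lesssim(1+r)^{-1/2}+o(1). \tag{3}$$
They also give, uniformly in $R$,
$$|u_f(R)-\Pi u_f(R)|=o(1). \tag{4}$$
Indeed, the square of the left side is the average of $\langle y_f(R),y_f(RQ)\rangle^2$ over in-plane rotations $Q$.

The sampling fluctuation of the clean second moment is governed by the fourth moment
$$m_4(f,\rho)=\int u_f\otimes u_f\,\rho\,dR,$$
a positive operator on symmetric matrices. The coordinates of $u_f$ are combinations of Wigner entries of degree at most $2L$. With (3), this shows that for regular $f$, admissible $\rho$ and large $L$,
$$\operatorname{rank}m_4\lesssim L^3,\qquad \operatorname{tr}m_4\le2,\qquad |m_4|^2\lesssim L^{-3}. \tag{5}$$

Both recovery theorems rest on the following stability result, whose modulus does not depend on the resolution.

**Proposition 3.** *For every $\delta>0$ there is $\eta=\eta(\delta,\Lambda)>0$ such that the following holds for all large $L$ and all $L/\log L\le S\le L$. If $f,g$ are regular, $\rho,\rho'$ are admissible, and $\|m_4(f,\rho)-m_4(g,\rho')\|_*\le\eta$, then $\operatorname{dist}(g,f)\le\delta$.*

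## 3. Lower Bound and Recovery Guarantees

We treat three cases, according to what is assumed about $\rho$. In all three theorems, $L/\alpha\le S\le\alpha L$, and expectations include the Gaussian molecule.

### 3.1. Known, arbitrary $\rho$

**Theorem 4.** *Let $\rho$ be any square-integrable density, $n\ge1$ and $\sigma>0$. Put*
$$\kappa=\frac L{\sigma^4}+\frac{n\chi^2\log L}{\sigma^4L^2}+\frac{\log(2+n\chi^2)}L.$$
*Every two-moment estimator $\hat f$, which may depend on $\rho,\sigma,n$, satisfies*
$$\mathbb E\operatorname{dist}^2(\hat f,f)\ge1-C_\alpha\kappa^{2/3}.$$

We first bound the Fisher information of a noncentral Wishart matrix.

**Lemma 5.** *Let $Y=UW+\sigma\Xi$, where $W\in\mathbb R^{m\times D}$, $m>D$, $U$ is Haar on $\mathrm O(m)$, and $\Xi$ is an independent standard Gaussian matrix. Put $\Omega=W^TW$. The Fisher information $J$ in a direction $\dot W$ satisfies*
$$J\le\frac{|\dot\Omega|^2}{2\sigma^4(m-D)}.$$

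*Proof.* The score $s(Y)$ is invariant under $\mathrm O(m)$ and grows at most linearly. Hence $F(W')=\mathbb E\,s(W'+\sigma\Xi)$ is smooth and invariant. With $N=\nabla F(W)$, we have
$$J=\langle N,\dot W\rangle=\operatorname{Var}s(W+\sigma\Xi).$$
Bessel's inequality for Hermite polynomials of degree two gives $\sigma^4|\nabla^2F(W)|^2\le2J$.

By invariance, every antisymmetric $X$ satisfies
$$\langle N,XW\rangle=0,\qquad \nabla^2F(W)[XW]=XN.$$
Suppose $W$ has full column rank. The first identity says that $NW^T$ is symmetric, so $N=W\Psi$ with $\Psi$ symmetric. If $W^TH=0$, take $X=HW^\dagger-(HW^\dagger)^T$. Then $XW=H$, and the second identity gives $\nabla^2F(W)[H]=H\Psi$. Summing over an orthonormal basis of such $H$ yields $|\nabla^2F(W)|^2\ge(m-D)|\Psi|^2$. Therefore
$$|\langle N,\dot W\rangle|=\tfrac12|\langle\Psi,\dot\Omega\rangle|\le\frac{|\dot\Omega|\,|\nabla^2F(W)|}{2\sqrt{m-D}}.$$
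For fixed $F$ and $\dot W$, the outer inequality extends to every $W$ by continuity. Combining it with Bessel's inequality proves the lemma. ∎

*Proof of Theorem 4.* We may assume $\kappa\le1$, and so $\sigma\ge1$. Write $A=A^0O$, where $A^0$ is Gaussian and $O=\operatorname{diag}(1,O_1,\dots,O_L)$ has independent Haar blocks $O_\ell\in\mathrm{SO}(2\ell+1)$. These blocks are Kam's missing matrices. Let $\mathcal I$ be the mutual information between $O$ and the moments, conditional on $A^0,R_1,\dots,R_n$. We first show that
$$\mathcal I\lesssim\kappa L^3. \tag{6}$$

Stack the images as the rows of an $n\times D$ matrix. Multiply on the left by a fixed orthogonal matrix with constant first row, so that the first row becomes $\sqrt n\,\widetilde m_1$. Apply an independent Haar matrix $U\in\mathrm O(n-1)$ to the remaining rows. The result has the form $Y=UW+\sigma\Xi$, and
$$Y^TY=n(\widetilde m_2-\widetilde m_1\otimes\widetilde m_1).$$
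Given $A$ and the rotations, $\widetilde m_1$ and $Y$ are independent. Hence $\mathcal I\le\mathcal I_1+\mathcal I_2$, the sum of their separate conditional informations.

*Step 1: the sampled rotations.* Let $\Gamma_n=n^{-1}\sum_jE(R_j)\otimes E(R_j)$ and $\Delta=|\Gamma_n-\Gamma|$. Young's inequality and Lemma 1(i) give
$$\mathbb E\Delta^2\le\frac1n+\iint\psi_L(R^{-1}R')^2(\rho(R)-1)(\rho(R')-1)\,dR\,dR'\lesssim\frac1n+\frac{\chi^2\log L}{L^3}. \tag{7}$$

The degree-zero part $E_0$ of $E(R)$ is constant, with $|E_0|^2=1/d$. Put $b=n^{-1}\sum_jE(R_j)-E_0$. Then $|b|^2\le\|\Gamma_n\|_{\rm op}\le\Delta+1/d$. Also $(\Gamma_n-\Gamma)E_0=b/d$, so $|b|^2\le d\Delta^2$. Together these give $|b|^4\le|b|^2\Delta+\Delta^2$, whence $|b|^2\le2\Delta$.

Let a superscript $\circ$ denote compression to the positive degrees. The centered empirical covariance of the $E(R_j)$ is $\Gamma_n^\circ-b\otimes b$. Consequently,
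$$\Omega=W^TW=nM\,(A\otimes\mathrm{Id})(\Gamma^\circ+B)(A\otimes\mathrm{Id})^T,\qquad |B|\le3\Delta, \tag{8}$$
where $B$ depends only on the rotations.

*Step 2: the first moment.* Since $\|\Gamma\|_{\rm op}\le1/d$, we have $\mathbb E|b|^2\le1/n+\chi^2/d$. The part of $\sqrt n\,\widetilde m_1$ that depends on $O$ is $\sqrt{nM}\,Ab$, with expected squared norm $nD\,\mathbb E|b|^2$. The capacity bound for a Gaussian channel gives
$$\mathcal I_1\le\tfrac D2\log(2+n\chi^2).$$

*Step 3: the second moment for $n\ge2D+2$.* For $m\ge3$, Haar measure on $\mathrm{SO}(m)$ satisfies $\operatorname{Ent}(F^2)\lesssim m^{-1}\mathbb E|\nabla F|^2$ in the Hilbert–Schmidt metric [10, Ch. 5]. Tensorize this inequality, apply it to the square root of the likelihood, and integrate over $Y$. This bounds mutual information by Fisher information, a device also used in [2]. With Lemma 5 it gives
$$\mathcal I_2\lesssim\frac1{n\sigma^4}\sum_X\mathbb E|\partial_X\Omega|^2.$$
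Here $\partial_X$ differentiates along $Ae^{tX}$. For each $\ell\ge1$, the matrix $X$ runs over an orthonormal basis of $\mathfrak{so}(2\ell+1)$ divided by $\sqrt{2\ell+1}$. In particular, $\sum_XX^TX\preceq\frac12\mathrm{Id}$.

By Lemma 1(i), the term $\Gamma^\circ$ in (8) has zero derivative. Write $B$ as an $M\times M$ array of $d\times d$ blocks $B^{ii'}$. The blocks of $\partial_X\Omega$ are $nM\,A[X,B^{ii'}]A^T$. For a fixed traceless matrix $N$, we have $\mathbb E|ANA^T|^2\le2S^2|N|^2$. Also $\sum_X|[X,B^{ii'}]|^2\le2|B^{ii'}|^2$. Thus
$$\mathcal I_2\lesssim nD^2\,\mathbb E\Delta^2/\sigma^4.$$

*Step 4: the second moment for $n<2D+2$.* If $n=1$, then $\mathcal I_2=0$. Otherwise, compare $Y$ with pure noise and bound relative entropy by Rényi divergence of order two:
$$\mathcal I_2\le\mathbb E\log\mathbb E_U\exp\big(\sigma^{-2}\langle U,WW^T\rangle\big)\lesssim\frac{\mathbb E|\Omega|^2}{n\sigma^4}.$$
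For the second inequality, realize $U$ as the polar factor of a standard Gaussian matrix $G$. Then $\mathbb E[G\mid U]=a_nU$ with $a_n\gtrsim\sqrt n$, and Jensen's inequality applies.

We have $0\preceq\Omega\preceq D\sum_ju_f(R_j)$. By Lemma 1(i), $\langle y_f(R),y_f(R')\rangle$ has mean $\psi_L(R^{-1}R')$ and variance $\lesssim L^{-2}$. Hence
$$\mathbb E|\Omega|^2\lesssim n^2D^2(\mathbb E|\Gamma_n|^2+L^{-2})\lesssim n^2D^2(\mathbb E\Delta^2+L^{-2}).$$
Since $n\lesssim L^2$, we get $\mathcal I_2\lesssim D^2(n\mathbb E\Delta^2+1)/\sigma^4$. Steps 2–4 and (7) prove (6).

*Step 5: from information to error.* Let $g=\hat f/\|\hat f\|$, with any unit molecule in its place if $\hat f=0$. Then
$$\operatorname{dist}^2(\hat f,f)\ge\|f\|^2-\sup_Q\langle g\circ Q,f\rangle^2.$$
Put $\ell_0=\lceil\kappa^{1/3}L\rceil$, and let $f_+$ be the part of $f$ in degrees at least $\ell_0$. The remainder has expected squared norm $\ell_0^2/d\lesssim\kappa^{2/3}$.

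Outside an event of probability $O(e^{-cL})$, which contributes negligibly, every degree block of $A^0$ has operator norm $\lesssim\sqrt L$. Fix such an $A^0$. For fixed $g$ and $Q$, the logarithmic Sobolev inequality shows that $\langle g\circ Q,f_+\rangle$ is a centered sub-Gaussian function of $O$. Its variance proxy is $\lesssim v:=1/(\ell_0L^2)$.

Restrict $Q$ to an $L^{-2}$-net of size $O(L^6)$, which changes the inner product by $O(\|f\|/L)$. For fixed $g$,
$$\mathbb E_O\exp\big(c\max_Q\langle g\circ Q,f_+\rangle^2/v\big)\lesssim L^6.$$
The Donsker–Varadhan inequality, applied conditionally on $A^0$ and the rotations, now gives
$$\mathbb E\max_Q\langle g\circ Q,f_+\rangle^2\lesssim v(\mathcal I+\log L)\lesssim\kappa^{2/3}.$$
Since $\mathbb E\|f\|^2=1$, the theorem follows. ∎

For uniform $\rho$, we have $\kappa=L/\sigma^4+(\log2)/L$, whatever the sample size. In that case the *population* moments depend only on $A^0$, so Step 5 shows that they never give error below $1-o(1)$. The empirical moments behave differently.

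### 3.2. Unknown, in-plane uniform $\rho$

**Theorem 6.** *For every $\delta>0$ there are $c,L_0>0$, depending only on $\delta,\alpha,\Lambda$, with the following property. For $L\ge L_0$ and $n\ge L^3\log^3L$, there is a function $\hat f$ of $\Pi\widetilde m_2$ such that*
$$\mathbb E\operatorname{dist}^2(\hat f,f)\le\delta$$
*for every admissible $\rho$ and every $\sigma$ with $\sigma^4\le cL$.*

*Proof.* We treat the rescaled matrix $\Pi\widetilde m_2$ as a single random vector with covariance close to $m_4$. It has order $L^3$ effective coordinates, which is enough to choose among $e^{\beta'L^3}$ candidates when $\beta'$ is small.

Steps 1–4 therefore concern a block of between $\beta L/2$ and $\beta L$ shells, where $\beta\le1/\alpha$ is a small constant. In those steps $f$, $D$ and $\widetilde m_2$ refer to the block, and we condition on a regular $f$. Put
$$Z=\frac\gamma D\,\Pi\widetilde m_2,\qquad\gamma=\sqrt n.$$

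*Step 1: the estimator.* Fix a small $\tau>0$. We construct a finite family of candidates $m_4(g,\rho')$, with $g$ regular and $\rho'$ admissible, that approximates every such operator within $\tau^2$ in trace norm.

Since $\int|y_f-y_g|^2dR=\|f-g\|^2$, we have $\|m_4(f,\rho)-m_4(g,\rho)\|_*\lesssim\|f-g\|$. The molecules lie in a ball of dimension $O(\beta L^3)$. For fixed $g$, the operators $m_4(g,\rho')$ lie in a trace-norm ball of dimension at most $(4L+1)^2$, because only harmonics of $\rho'$ up to degree $4L$ enter. Maximal separated sets, first in $g$ and then in $m_4(g,\rho')$, give the family.

For each ordered pair of candidates, take the projection onto the positive eigenspace of their difference. Call the set of these projections $\mathcal P$. Each has rank $O(L^3)$, and for large $L$,
$$\log(2|\mathcal P|)\lesssim\beta L^3\log(1/\tau).$$
Following the minimum-distance method of Yatracos [18], choose the candidate $\hat m=m_4(\hat g,\hat\rho)$ that minimizes
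$$\operatorname{err}(m)=\max_{P\in\mathcal P}\Big|\,|PZ|-\sqrt{\operatorname{tr}Pm}\,\Big|.$$

Let $m^*$ be a candidate within $\tau^2$ of $m=m_4(f,\rho)$. Then $\operatorname{err}(\hat m)\le\operatorname{err}(m^*)\le\operatorname{err}(m)+\tau$. All traces are at most 2, so
$$\|\hat m-m^*\|_*\le2\max_P|\operatorname{tr}P(\hat m-m^*)|\le12\operatorname{err}(m^*).$$
Hence
$$\|\hat m-m\|_*\le12\operatorname{err}(m)+13\tau. \tag{9}$$

*Step 2: one random vector suffices.* Let $G=X\zeta$, where $X$ is a fixed linear map and $\zeta$ has independent standard Gaussian entries or independent uniform signs. Suppose $\Sigma=XX^T$ satisfies $|\Sigma|^2\lesssim L^{-3}$. We claim that
$$\mathbb E\max_{P\in\mathcal P}\Big|\,|PG|-\sqrt{\operatorname{tr}P\Sigma}\,\Big|\lesssim(\beta\log(1/\tau))^{1/4}. \tag{10}$$

Split the spectrum of $\Sigma$ at a level $\theta$. The upper part has trace at most $|\Sigma|^2/\theta$, so removing it costs $O(|\Sigma|/\sqrt\theta)$. For the lower part, use the inequality [13, Thm. 2.1]
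$$\mathbb P\big(\big||B\zeta|-|B|\big|>t\big)\le2\exp(-ct^2/\|B\|_{\rm op}^2).$$
A union bound shows that this part contributes $O(\sqrt{\theta\log(2|\mathcal P|)})$. Optimizing $\theta$ proves (10).

*Step 3: the noise.* This step uses only $\gamma\le\sqrt n$, $n\ge L^3$, $\rho\le\Lambda$ and $\beta\log(1/\tau)\le1$. Write $y_j=y_f(R_j)$. By (2),
$$Z=\frac\gamma n\sum_j\Pi u_f(R_j)+N_1+N_2,$$
where
$$N_1=\frac{\gamma\sigma}{n\sqrt D}\,\Pi\sum_j(y_j\otimes\Xi_j+\Xi_j\otimes y_j),\qquad N_2=\frac{\gamma\sigma^2}{nD}\,\Pi\sum_j(\Xi_j\otimes\Xi_j-\mathrm{Id}).$$
Taking a $\frac12$-net of the unit sphere in the range of each $P$ gives $\max_P|PN_i|\le2\max_H\langle H,N_i\rangle$. The last maximum is over $e^{O(L^3)}$ fixed unit matrices.

Given the rotations, $\langle H,N_1\rangle$ is Gaussian with variance at most
$$\frac{4\gamma^2\sigma^2}{nD}\Big\|\frac1n\sum_jy_j\otimes y_j\Big\|_{\rm op}.$$
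By (R3), the operator norm has expectation at most $\Lambda L^{-3/2}+2n^{-1/2}\lesssim L^{-3/2}$. For $N_2$, Bernstein's inequality for Gaussian quadratic forms bounds the expected maximum by a constant times $\gamma\sigma^2D^{-1}(\sqrt{L^3/n}+L^3/n)$. Therefore
$$\mathbb E\max_P|P(N_1+N_2)|\lesssim\sqrt\omega+\omega,\qquad\omega=\frac{\gamma\sigma^2L^{3/2}}{D\sqrt n}. \tag{11}$$

*Step 4: recovering a block.* By (2) and (5), the vectors $\Pi u_f(R_j)$ are independent and centered. They have norm at most 2 and lie in a fixed space of dimension $O(L^3)$.

Zhai's theorem [19, Thm. 1.1] applies to $n$ i.i.d. centered vectors in $\mathbb R^p$ of norm at most $a$. It couples their normalized sum to a Gaussian of the same covariance, with root mean square error at most $5a\sqrt p\,(1+\log n)/\sqrt n$. Here this error is $o(1)$, because $n\ge L^3\log^3L$. The covariance is $\Sigma=\Pi m\Pi$. By (4) and (5), $\|\Sigma-m\|_*=o(1)$ and $|\Sigma|^2\lesssim L^{-3}$.

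Now (10) and (11) give
$$\mathbb E\operatorname{err}(m)\lesssim(\beta\log(1/\tau))^{1/4}+\sqrt\omega+\omega+o(1),\qquad\omega\lesssim\frac{\sigma^2}{\beta\sqrt L}.$$
Given a small $\delta_0>0$, take $\eta\le1$ from Proposition 3 and put $\tau=\eta\delta_0^2/25$. Note that $\eta$ does not depend on $\beta$. Choose $\beta$, then $c$, then $L_0$, so that $\mathbb E\operatorname{err}(m)\le\tau$.

By (9) and Markov's inequality, $\operatorname{dist}(\hat g,f)\le\delta_0$ with probability at least $1-\delta_0^2$. Regular molecules have norm at most 2. With Lemma 2, the unconditional error on the block satisfies $\mathbb E\operatorname{dist}^2(\hat g,f)\lesssim\delta_0^2$.

*Step 5: joining the blocks.* Partition all shells into groups $0,1,\dots,J$, with sizes between $\beta L/4$ and $\beta L/2$. Let $f_i$ be the restriction of $f$ to group $i$. For each $j\ge1$, estimate the block $(f_0,f_j)$ by $(g_0^j,g_j^j)$, with error $\delta_j$. Then some $h_j\in\{\pm1\}\times\mathrm O(3)$ satisfies $\|g_i^j-h_jf_i\|\le2\delta_j$ for $i=0,j$.

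Choose a symmetry $a_j$ that minimizes $\|a_jg_0^j-g_0^1\|$. The triangle inequality gives
$$\|a_jh_jf_0-h_1f_0\|\le4(\delta_j+\delta_1).$$
With probability $1-o(1)$, all $f_i$ are regular. By (R1), $\|hf_i-h'f_i\|^2$ is then independent of $i$ up to $o(1)$, uniformly in the symmetries $h,h'$. So the last bound also holds for $f_j$, up to $o(1)$.

Output $g_0^1$ on group 0 and $a_jg_j^j$ on group $j$. The expected squared distance from $h_1f$ is $\lesssim\max_j\mathbb E\delta_j^2+o(1)$. Taking $\delta_0$ small finishes the proof. ∎

The estimator reads the fluctuation of $\widetilde m_2$ at scale $n^{-1/2}$. This fluctuation disappears in the population limit, so there is no conflict with Kam's ambiguity.

### 3.3. Unknown, totally non-uniform $\rho$

Above the threshold, noise overwhelms the sampling fluctuation. A density can supply a larger fluctuation of the same shape.

**Theorem 7.** *For every $\delta>0$ there are $C,L_0$, depending only on $\delta,\alpha$, with the following property. For $L\ge L_0$ and $0<\epsilon\le1/2$, there is a random density $\rho$, independent of $f$ and always satisfying $|\rho-1|\le\epsilon$, such that whenever*
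$$n\ge C(\sigma^4L^2+L^3)/\epsilon^2,$$
*some function $\hat f$ of $\Pi\widetilde m_2$ has $\mathbb E\operatorname{dist}^2(\hat f,f)\le\delta$. The expectation includes $\rho$, whose realization the estimator does not know. In particular, for each such $n$ and $\sigma$, some fixed density achieves this bound.*

*Proof.* Fix a small $r_0>0$. Partition $\mathrm{SO}(3)$ into the Voronoi cells $V_i$ of a maximal $(r_0/L)$-separated set. Their diameters are at most $2r_0/L$, and their measures $v_i$ satisfy $v_*=\min_iv_i\gtrsim(r_0/L)^3$. With independent uniform signs $\zeta_i$, set
$$h=\sum_i\zeta_i\sqrt{v_*/v_i}\;\mathbf 1_{V_i},\qquad\rho=1+\frac\epsilon2\Big(h-\int h\,dR\Big).$$
This is a density with $|\rho-1|\le\epsilon$.

Use the estimator of Theorem 6 with $\Lambda=2$ and $\gamma=2/(\epsilon\sqrt{v_*})$. Consider one block of shells, and let $\bar u_i$ be the average of $u_f$ over $V_i$. By (2),
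$$\gamma\int\Pi u_f\,\rho\,dR=G:=\sum_i\zeta_i\sqrt{v_i}\,\Pi\bar u_i.$$

Let $\Sigma$ be the covariance of $G$, and put $m=m_4(f,1)$. Jensen's inequality gives $\Sigma\preceq\Pi m\Pi$, so $|\Sigma|^2\lesssim L^{-3}$. By (R2), $u_f$ varies by $O(r_0)+o(1)$ on each cell. With (4), this gives $\|\Sigma-m\|_*\lesssim r_0+o(1)$.

The sum $\frac\gamma n\sum_j\Pi u_f(R_j)$ differs from $G$ by at most $2\gamma/\sqrt n$ in expected norm. For large $C$ we have $\gamma\le\sqrt n$, and (10) and (11) yield
$$\mathbb E\operatorname{err}(m)\lesssim(\beta\log(1/\tau))^{1/4}+\sqrt{r_0}+\frac\gamma{\sqrt n}+\sqrt\omega+\omega+o(1).$$
Here
$$\frac{\gamma^2}n\lesssim\frac{L^3}{r_0^3\epsilon^2n},\qquad\omega^2\lesssim\frac{\sigma^4L^2}{\beta^2r_0^3\epsilon^2n}.$$
Choose $\beta$ and $r_0$ small, and then $C$ and $L_0$ large, so that $\mathbb E\operatorname{err}(m)\le\tau$. The rest of the proof of Theorem 6 is unchanged. ∎

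**Corollary 8.** *Suppose $\sigma^4/L\to\infty$, $\log\sigma=o(L)$ and $0<\epsilon\le1/2$. Let $n_*$ be the least sample size at which some density with $\chi\le\epsilon$ and some two-moment estimator achieve $\mathbb E\operatorname{dist}^2\le1/2$. For large $L$,*
$$\frac{\sigma^4L^2}{\epsilon^2\log L}\lesssim n_*\lesssim\frac{\sigma^4L^2}{\epsilon^2}.$$

*Proof.* If $n$ is at most $c$ times the left side, then $\kappa\le c+o(1)$ in Theorem 4. Theorem 7 gives the upper bound. ∎

## 4. Discussion and Conclusion

In the Gaussian model, the non-uniformity hypothesis of [14] can be dropped when the signal-to-noise ratio is well above $L^{-1/2}$ and there are at least $L^3\log^3L$ images. Well below that level, Corollary 8 gives the best sample size that a moderately non-uniform density can offer, up to one logarithm.

We have not closed that logarithmic gap, and we do not claim that the sample size in Theorem 6 is optimal. Our estimators search exponentially many candidates, and we do not know whether a polynomial-time method reaches the threshold. The model has a flat spectrum and white noise, and it omits shifts and the contrast transfer function. These omissions matter most for Theorem 6, whose signal has relative size $n^{-1/2}$. Finally, Theorem 4 concerns the statistics (1) only. It does not restrict methods that use higher moments or individual images.

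## Appendix A. Slices of band-limited functions

*Proof of Lemma 1.* The Legendre polynomials satisfy $P_\ell(\cos\varphi)=\sum_{|q|\le\ell}p_{\ell q}e^{iq\varphi}$. If $\ell-q$ is odd, then $p_{\ell q}=0$. Otherwise $p_{\ell q}=b_{(\ell+q)/2}\,b_{(\ell-q)/2}$, where $b_j=4^{-j}\binom{2j}j\le(2j+1)^{-1/2}$. Thus
$$0\le p_{\ell q}\le((\ell+1)^2-q^2)^{-1/2}. \tag{12}$$
After complexification,
$$E(R)=\sum_{\ell,q}\sqrt{(2\ell+1)p_{\ell q}/d}\;U^\ell(R)v_{\ell q}\otimes w_q.$$
Here $U^\ell$ is the Wigner representation, the $v_{\ell q}$ are orthonormal weight vectors, and the $w_q$ form the Fourier basis of $\mathbb C^M$.

By Schur orthogonality, $\Gamma_q$ equals $p_{\ell q}/d$ on degree $\ell$. The displayed expansion also shows that the squared singular values of $E(R)$ are the numbers $\operatorname{tr}\Gamma_q$. By (12),
$$(2\ell+1)p_{\ell q}\le2\Big(\sqrt{(\ell+1)^2-q^2}-\sqrt{\ell^2-q^2}\Big),\qquad\sum_q(2\ell+1)p_{\ell q}^2\lesssim\log(\ell+2).$$
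Summing over $\ell$ proves (i).

The measure $\nu_K$ is invariant under conjugation by in-plane rotations. Hence $\int U^\ell d\nu_K$ multiplies $v_{\ell q}$ by a scalar $t_{\ell q}$, with $|t_{\ell q}|\le1$. The squared norms of the images of $v_{\ell q}$ under two orthogonal horizontal generators sum to $\ell(\ell+1)-q^2$. So
$$|1-t_{\ell q}|\le(K/L)\sqrt{\ell(\ell+1)-q^2}.$$
By (12), the eigenvalues $|1-t_{\ell q}|^2p_{\ell q}/d$ of $\int E^K\otimes E^K\,dR$ are at most $2K/L^3$. This proves (ii).

The Christoffel–Darboux formula gives $k=P_L^{(1,0)}/(L+1)$. The bound on $k$ follows from the Jacobi estimates [15, Thm. 7.32.2], and its limit is the Mehler–Heine formula [15, Thm. 8.1.1]. If the axis of $Q$ has azimuth $\varphi'$, then $|Qx_\varphi-x_\varphi|\gtrsim\angle Q\,|\sin(\varphi-\varphi')|$. Integrating over $\varphi$ completes (iii).

Finally, $2J_1(|\xi\times x_\varphi|)/|\xi\times x_\varphi|$ is the Fourier transform of the uniform probability on the unit disc perpendicular to $x_\varphi$. The average of these measures over $\varphi$ is $\mu$, which proves (iv). ∎

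*Proof of Lemma 2.* On the event $|A|^2\le2Sd$, the quantities in (R1)–(R3) have Lipschitz constants polynomial in $L$. It therefore suffices to check them on nets of polynomial size.

The inner products in (R1) and (R2) are quadratic forms in $A$ with the stated means. Their Hilbert–Schmidt norms are $\lesssim S^{-1/2}$ and $\lesssim(SL)^{-1/2}$, respectively. The Hanson–Wright inequality [13] bounds their deviations on the nets by $O(\log L)$ times these norms. This gives both conditions.

Chevet's inequality and Gaussian concentration [17] give $\|AB\|_{\rm op}\lesssim|B|+\sqrt L\,\|B\|_{\rm op}$ with probability $1-e^{-L}$, for each fixed $B$. Taking $B=E(R)$ gives $\|y_f(R)\|_{\rm op}\lesssim S^{-1/2}$. Taking $B=\Gamma_q^{1/2}$ shows that the blocks $S^{-1}A\Gamma_qA^T$ of $\int u_f\,dR$ have norm $\lesssim(SL)^{-1}$. This proves (R3).

For (R4), fix $H$ with $\|H\|_{\rm op}\le L^{-1/2}$, and put $a=\langle H,y_f^K(\cdot)\rangle$. Each $a(R)$ is Gaussian with variance at most $4/(SL)$, so $\mathbb E\|a\|_3\lesssim\sqrt{L/S}$. Interpolating Lemma 1(ii) with $|E^K|\le2$ shows that $A\mapsto\|a\|_3$ has Lipschitz constant at most $2\sqrt{K/(SL)}$.

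The operator-norm ball has a net of half its radius with at most $5^{SM}$ points. Since $\|a\|_3$ is a seminorm in $H$, Gaussian concentration on this net gives
$$\sup_H\|a\|_3\lesssim\sqrt{L/S}+\sqrt K\lesssim\sqrt{\log L}$$
with probability $1-e^{-SM}$. A union bound over $K$ finishes the proof. ∎

## Appendix B. Stability of the fourth moment

We show that a rank-one matrix which is nearly a bounded combination of the $u_f(R)$ must come from a single slice of $f$. We then match the slices to one global symmetry. Throughout, $f$ is regular and we write $y=y_f$. Set
$$Tw=\int w\,u_f\,d\lambda,\qquad T^Kw=\int w\,u_f^K\,d\lambda.$$

**Lemma 9.** *Fix $K$. If $|H|\le2$ and $\|H\|_{\rm op}\le2L^{-1/2}\log L$, then*
$$\|\langle H,y^K(\cdot)\rangle\|_4^4\le36K\sup_R\langle H,y(R)\rangle^2+o(1).$$

*Proof.* Put $a=\langle H,y^K(\cdot)\rangle$ and $V=\{|a|>L^{-1/10}\}$. By (R4), $\|a\|_3\le2\log^2L$. Hence $\int_{V^c}a^4d\lambda=o(1)$, and $\lambda(V)\le\sqrt L$ for large $L$.

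By (R2), the Gram kernels of $y^K$ and $E^K$ differ pointwise by at most $4L^{-1}\log^2L$. Lemma 1(ii) then shows that the Gram operator of $y^K$ on $L^2(V,\lambda)$ has norm at most $2K+o(1)$. So $\int_Va^2d\lambda\le9K$. Combine this with $\sup|a|\le2\sup_R|\langle H,y(R)\rangle|$. ∎

**Lemma 10.** *Fix $B,\delta>0$ and integers $K_1,K_2\ge1$, and put $t_0=(12B\sqrt{K_1})^{-1}$. Along a sequence $L\to\infty$, let $y'$ be a slice $y_g(R')$ of a regular molecule $g$. Suppose $\|w\|_2\le B$ and*
$$|y'\otimes y'-Tw|\to0,\qquad|y'\otimes y'-T^{K_1}w|\le\tfrac12,\qquad|y'\otimes y'-T^{K_2}w|\le t_0\delta^2.$$
*Then $\limsup\min_{s=\pm1,\,R}|y'-s\,y(R)|^2\le2\delta^2$.*

*Proof.* It suffices to prove the bound along a further subsequence of any given subsequence.

*Step 1: finding a correlated slice.* Pair the hypothesis on $K_1$ with $y'\otimes y'$. This gives
$$\tfrac12-o(1)\le B\,\|\langle y',y^{K_1}(\cdot)\rangle\|_4^2.$$
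By Lemma 9, the maximum of $|\langle y',y(R)\rangle|$ is at least $t_0-o(1)$. Let $R_0$ attain it, and put $y_\xi=y(R_0e^{\xi/L})$.

By (R2) and Lemma 1(iv), $\langle y_\xi,y_{\xi'}\rangle\to\psi(\xi-\xi')$ locally uniformly. The functions $\langle y',y_\xi\rangle$ are therefore bounded and asymptotically equicontinuous. Along a subsequence they converge locally uniformly to a real continuous function $a$. With $t=a(0)$, we have $t_0\le|t|=\sup|a|\le1$.

*Step 2: identifying the limit.* In the coordinates $\xi$, the measure $\lambda$ has uniformly bounded density. So $w$ times this density is bounded in $L^2(\mathbb R^3)$, and we may assume that it converges weakly to some $w_\infty$. Pair the first hypothesis with $y_{\xi_1}\otimes y_{\xi_2}$. The tails are controlled by (3) and Hölder's inequality, and in the limit
$$\begin{aligned}a(\xi_1)a(\xi_2)&=\int w_\infty(\xi)\,\psi(\xi_1-\xi)\,\psi(\xi_2-\xi)\,d\xi\\&=\iint e^{i(\xi_1\cdot p+\xi_2\cdot p')}\,\widehat w_\infty(p+p')\,d\mu(p)\,d\mu(p').\end{aligned}$$
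The second equality is Fubini's theorem when $w_\infty\in L^1\cap L^2$. It extends to $L^2$ because $\psi\in L^4$, and hence $\mu*\mu\in L^2$.

Setting $\xi_2=0$ shows that $a(\xi)=\int e^{i\xi\cdot p}h(p)\,d\mu(p)$ for some nonzero $h\in L^1(\mu)$. By uniqueness of Fourier transforms,
$$h(p)h(p')=\widehat w_\infty(p+p')$$
for almost all $p,p'$ in the unit ball. Thus $\nabla h\otimes h=h\otimes\nabla h$ as distributions. Test the second variable against a function whose pairing with $h$ is nonzero. This gives $\nabla h=vh$ for a constant $v\in\mathbb C^3$, so $h=h_0e^{v\cdot p}$.

Since $a$ is real, $h(-p)=\overline{h(p)}$. Hence $h_0$ is real, $v$ is imaginary, and $a$ is a multiple of a translate of $\psi$. Now $|\psi|<1$ away from the origin, and $|a|$ is maximal at the origin. Therefore $a=t\psi$.

*Step 3: excluding a remainder.* Put $z=y'-ty_0$. Then $\langle z,y_\xi\rangle\to0$ locally uniformly, and
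$$|z|^2\to1-t^2,\qquad\langle y'\otimes y',y_0\otimes z\rangle\to t(1-t^2).$$
On the other hand,
$$\langle T^{K_2}w,y_0\otimes z\rangle=\int w(R)\,\langle y^{K_2}(R),y_0\rangle\,\langle y^{K_2}(R),z\rangle\,d\lambda\to0.$$
To see this, split the integral at $\angle(R_0^{-1}R)=r/L$. On the inner region, the last factor tends to zero uniformly. On the outer region, the last factor is bounded in $L^4$ by Lemma 9. The middle factor has arbitrarily small $L^4$ norm there for large $r$, by (3).

The hypothesis on $K_2$ now gives $|t|(1-t^2)\le t_0\delta^2$, so $1-t^2\le\delta^2$. Finally,
$$|y'-\operatorname{sign}(t)\,y_0|^2\to2-2|t|\le2\delta^2.\qquad∎$$

*Proof of Proposition 3.* It suffices to consider a sequence with $L\to\infty$ and trace distance at most $\eta$, where $0<\eta\to0$, and to show that $\operatorname{dist}(g,f)\to0$.

*Step 1: matching slices.* Define operators on $L^2(dR)$ by
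$$X_fw=\int w\sqrt\rho\,u_f\,dR,\qquad X_gw=\int w\sqrt{\rho'}\,u_g\,dR.$$
Their polar decompositions are $X_f=m_4(f,\rho)^{1/2}W_f$ and $X_g=m_4(g,\rho')^{1/2}W_g$. The Powers–Størmer inequality [11] states that $|m^{1/2}-m'^{1/2}|^2\le\|m-m'\|_*$ for positive operators. Hence the contraction $V=W_f^*W_g$ satisfies $|X_g-X_fV|^2\le\eta$. By (5), its rank is $O(L^3)$, so $|V|^2\lesssim L^3$.

Using the integral kernel of $V$, put
$$w_{R'}(R)=L^{-3}V(R,R')\sqrt{\rho(R)/\rho'(R')}.$$
Then
$$\int\|w_{R'}\|_2^2\,dR'\lesssim1,\qquad\int|u_g(R')-Tw_{R'}|^2dR'\lesssim\eta.$$
Since $V$ is a contraction, we also have, for each fixed $K$,
$$\int|(T-T^K)w_{R'}|^2dR'\lesssim\sup_R|y(R)-y^K(R)|^2=\epsilon_K+o(1).$$
Here $\epsilon_K$ is the average of $\psi(K(x_\varphi-x_{\varphi'}))$ over $\varphi$ and $\varphi'$. It tends to zero as $K\to\infty$, because $\psi$ vanishes at infinity.

Given $\delta>0$, choose $B$ and $K_1$ large, and then $K_2$. By Markov's inequality, the hypotheses of Lemma 10 hold for $y'=y_g(R')$ outside a set of $R'$ of measure $\delta^2$, with the first error at most $\eta^{1/4}$. The lemma applies to every sequence of such $R'$, so its conclusion is uniform over them. As $\delta$ is arbitrary,
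$$\int\min_{s,R}|y_g(R')-s\,y_f(R)|^2\,dR'\to0. \tag{13}$$

*Step 2: one symmetry for all slices.* This step is a form of the common-lines argument [16]. By (R1) and Lemma 1(iii)–(iv), any sequences of points and signs satisfy
$$S^{-1}|sf(x)-s'f(x')|^2\to0\quad\Longrightarrow\quad s=s'\text{ eventually, and }L|x-x'|\to0. \tag{14}$$
Choose measurably a sign $s(x)$ and a point $\Theta x\in S^2$ that minimize $|g(x)-s(x)f(\Theta x)|$.

Draw $R',\varphi,\varphi'$ independently and uniformly, and let $(s,R)$ attain the minimum in (13). Put $x=R'x_\varphi$ and $x'=R'x_{\varphi'}$. By (13) and (14), $s(x)=s(x')=s$ with probability $1-o(1)$. Also $L|\Theta x-Rx_\varphi|$ and $L|\Theta x'-Rx_{\varphi'}|$ tend to zero in probability. So for some sequence $\theta\to0$, with probability $1-o(1)$,
$$s(x)=s(x'),\qquad|\Theta x\cdot\Theta x'-x\cdot x'|\le\theta/L. \tag{15}$$
An independent uniform pair has density at most $\pi/2$ with respect to the law of $(x,x')$. It therefore also satisfies (15) with probability $1-o(1)$.

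We can thus choose unit vectors $v_1,v_2,v_3$ with $|\det(v_1,v_2,v_3)|\ge1/2$, such that (15) holds for each pair of them, and for all three pairs $(v_i,x)$ outside a set of $x$ of measure $o(1)$. The Gram matrices of $(v_i)$ and $(\Theta v_i)$ differ by $o(1/L)$. Polar decomposition gives $Q\in\mathrm O(3)$ with $\Theta v_i=Qv_i+o(1/L)$. Then (15) gives $\Theta x=Qx+o(1/L)$ and $s(x)=s(v_1)$ outside the exceptional set.

By (13) and (R1), the function $S^{-1}|g(x)-s(v_1)f(Qx)|^2$ tends to zero in measure. It is uniformly bounded, so $\operatorname{dist}(g,f)\to0$. ∎
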